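# The Bit Cost of Estimating Slowly Drifting Time Delays at a Fusion Center: A Power Law Attained via Extremum Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-delay estimation (TDE) when the delays drift and every sensor must compress. Each of $M\ge2$ sensors observes a white Gaussian source in white Gaussian noise and sends one message to a fusion center, without hearing the others. The center must report the arrival times of one wavefront of its choice. The delays are arbitrary functions of time, with spread $D$ (in units of the required accuracy) and slope at most $v\le 1/4$. For constant delays, $O(\log D)$ bits per sensor suffice. We prove that drift makes the cost polynomial: for large $vD$ and equal signal-to-noise ratios (SNRs), every scheme needs a budget of
$$(vD)^{\frac{1-1/M}{1+\mathrm{SNR}}}$$
bits per sensor, up to factors polylogarithmic in $D$. When $v\log D$ is below a constant, a list version of extremum encoding attains this bound. To the same precision, and under the same condition, we determine the whole region of feasible budgets for unequal SNRs and for up to $vD$ reported wavefronts. The converse places no restriction on the encoders or on the observation time.

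## 1. Introduction

Passive localization rests on measuring when the same wavefront reaches several sensors. If the sensors are small wireless devices, their recordings must be compressed first, and it pays to design the compression for this task [1].

Weiss, Kochman and Wornell [2] proposed a particularly simple design, *extremum encoding*, building on work on distributed correlation estimation [3] (see also [4]). One sensor sends the index of its largest sample, and the other looks for a peak near that index. The method was developed further in [5], [6], and was adapted to detection in [7], where the lack of a converse is pointed out.

The formulation in [2] makes two assumptions: the delay is constant, and the decoder holds one of the signals uncompressed. Neither need hold in a network of mobile devices. Motion and free-running clocks make the delays drift [8], and the estimates are often formed at a separate fusion center. Accuracy limits at such a center were derived in [9], for constant delays and specific compression rules.

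Removing either assumption alone turns out to be cheap, in that logarithmically many bits still suffice. In this work we show that removing both can raise the cost exponentially. The reason is that the sensors must then describe the same short piece of the source without coordinating. We prove that no encoding avoids this, and that selecting the pieces by their extrema is essentially the best way to do it.

Several ingredients have precedents. Recovering a constant shift from a few Fourier coefficients is the subject of [10], and short simultaneous messages for finding a constant shift between strings are given in [11]. Extrema serve as landmarks in audio and document fingerprinting [12], [13]. Hypercontractivity is known to limit how well parties with correlated data can agree on a random object without communicating [14], [15], and it yields related trade-off curves in nearest-neighbor search [16]. Those bounds concern parties that explicitly select objects. The main new step here is a reduction from delay estimation with *arbitrary* messages, which may mix all parts of a recording, to such an agreement problem.

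### 1.1. Contributions

Our results, all for the white Gaussian model of Section 2, are as follows.

- *A converse for all non-interactive schemes*: We lower bound the message lengths by explicit powers of $vD$. The bound allows unlimited observation time, bandwidth and computation, and applies even to schemes that succeed with probability only $1/\log(vD)$.
- *Optimality of extremum encoding*: When $v\log D$ is below a constant, a scheme that reports a list of extrema, each with a short signature, meets the converse up to polylogarithmic factors. This holds for any fixed number of sensors and any fixed positive, finite SNRs.
- *An exponential gap between architectures*: Under the same slow-drift condition, $O(\log D)$ bits per sensor suffice for one wavefront if the other sensors can overhear one sensor's message. The same order suffices without overhearing if the delays are constant.

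## 2. Problem Formulation

We measure time in units of the required accuracy. The wavefront emitted at time $u$ reaches sensor $m\in\{1,\dots,M\}$ when the clock of that sensor reads
$$T_m(u)=u+d_m(u).$$
Sensor $m$ observes a time-warped copy of the source in noise. Writing $x(f)=\int f(t)x(t)\,dt$ for $f\in L^2(\mathbb R)$, its signal is
$$x_m(f)=a_m\,s(U_mf)+\sqrt{1-a_m^2}\;z_m(f),\qquad (U_mf)(u)\triangleq f(T_m(u))\sqrt{T_m'(u)},\tag{1}$$
where

- $s,z_1,\dots,z_M$ are independent standard white Gaussian noises on $\mathbb R$;
- $a_m\in(0,1)$ is known, and $\mathrm{SNR}_m\triangleq a_m^2/(1-a_m^2)$; and
- the *trajectories* $d_m:\mathbb R\to[0,D]$ are unknown $v$-Lipschitz functions, with $0\le v\le1/4$. They include clock offsets, and no geometric relation among them is assumed.

The operator $U_m$ is unitary, so each $x_m$ by itself is standard white noise and reveals nothing about $d_m$. Once aligned, the signals have the positive definite correlation matrix $\Sigma$ with
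$$\Sigma_{mm}=1,\qquad \Sigma_{lm}=a_la_m\quad(l\ne m).$$
For $M=2$ and constant integer delays, integrating over unit intervals gives the model of [2] with $\rho=a_1a_2$.

Sensor $m$ maps its entire signal to a message $\mu_m$ of $k_m\ge1$ bits. Shared randomness is allowed. The fusion center sees only the messages.

Since the delays vary, an estimate has to say when it applies. A *fix* is a tuple $(t_1,\dots,t_M)$. It is *correct* if there is an emission time $u$ with
$$|t_m-T_m(u)|\le1\quad\text{for all }m.\tag{2}$$
A correct fix thus gives all time differences of arrival for one wavefront.

The center must output $G$ fixes whose first coordinates are at least $1/v$ apart, and is otherwise free to choose them. It *succeeds* if all of them are correct. The success probability of a scheme is its infimum over the trajectories.

The quantity $1/v$ is the coherence time, over which a delay can move by one unit. The key parameter is the number of coherence times in the delay spread,
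$$n\triangleq vD.$$
We are interested in the budgets $(k_1,\dots,k_M)$ that permit success, from a single fix ($G=1$) to dense tracking ($G\approx n$). Logarithms are natural. Constants, including those in $O(\cdot)$, depend only on $M$ and $a_1,\dots,a_M$.

## 3. A Compression-Estimation Scheme for Drifting Delays

For $v>0$, set
$$\lambda=\log D,\qquad \rho_*=\min_{m\ge2}a_1a_m,\qquad \eta=\rho_*/50,\qquad F=\lfloor\eta/v\rfloor,\qquad \Lambda=\eta F.$$
The sensors examine windows $[t,t+\Lambda]$ that start in the set $\mathcal T$ of multiples of $\Lambda/\lambda$ in $[0,3D]$. In the regime of interest, $|\mathcal T|=O(n\lambda)$. Define the local Fourier coefficients
$$X_m(t,f)\triangleq\frac1{\sqrt\Lambda}\int_0^\Lambda e^{-\mathrm i\pi fy/(2\Lambda)}\,x_m(t+y)\,dy .$$

The *level* of a window is $X_m(t,0)\sim\mathcal N(0,1)$. Its *signature* is the vector $(X_m(t,f))_{f\in\mathcal F}$, where $\mathcal F\subseteq\{1,\dots,F\}$ is a fixed set of $K=O(\lambda)$ frequencies, provided by Lemma 1.

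A signature of norm above $2\sqrt K$ is replaced by zero. Otherwise, its real and imaginary parts are rounded toward zero to multiples of $\eta/2$. The result $\widehat X_m(t,\cdot)$ has $\ell_1$ norm $O(K)$, so a signed unary code describes it with $O(\lambda)$ bits.

**List Extremum Encoding:** Sensor $m$ finds the $\ell_m$ windows with the largest levels, or takes all windows if $\ell_m\ge|\mathcal T|$. It sends their start times and quantized signatures, using $O(\ell_m\lambda)$ bits.

**Signature-Based Estimation:** For $m\ge2$, start times $t,t'$, and a lag $\tau\in\eta^2\mathbb Z\cap[-\Lambda,\Lambda]$, let
$$S_m(t,t',\tau)\triangleq\frac1K\,\mathrm{Re}\sum_{f\in\mathcal F}\widehat X_m(t',f)\,\overline{\widehat X_1(t,f)}\;e^{\mathrm i\pi f\tau/(2\Lambda)}.\tag{3}$$
We say that $(t',\tau)$ *matches* $t$ at sensor $m$ if $S_m(t,t',\tau)\ge\rho_*/2$.

Suppose that a start time $t$ listed by sensor 1 has a match $(t'_m,\tau_m)$ in the list of every other sensor. The center then forms the candidate fix
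$$(t,\;t'_2+\tau_2,\;\dots,\;t'_M+\tau_M).$$
It outputs $G$ candidates with the required separation if there are that many, and arbitrary separated fixes otherwise.

### 3.1. Interpretation of the Scheme

The following heuristic explains the exponents. For constant delays, one window much longer than $D$ serves all sensors, and its Fourier phases reveal the delays. Under drift, the phases are coherent only over windows of length about $1/v$. There are about $n$ such windows in the delay spread, and no sensor knows which of its windows corresponds to a given window of another.

Large levels tend to occur together, and so provide partial coordination. If sensor $m$ lists $n^{\beta_m}$ windows, it lists those with level above roughly $\sqrt{2(1-\beta_m)\log n}$. Among $n$ aligned windows, the vectors of levels fill out the ellipsoid $\{z:z^{\mathsf T}\Sigma^{-1}z\le2\log n\}$. A window common to all lists should therefore exist when this ellipsoid has a point above all the thresholds. The signatures let the center recognize that window and refine its timing.

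### 3.2. Computational Complexity

Sensor $m$ computes $O(n\lambda)$ moving averages, selects the largest, and computes $K$ Fourier coefficients for each selected window. The center evaluates $O(\ell_1\ell_m/v)$ scores for each $m\ge2$, at $O(\lambda)$ operations each. The observation time is $O(D)$, and no search over codebooks is involved.

## 4. Performance Analysis and Converse

For $w\in[0,\infty)^M$, define
$$I(w)\triangleq\min\{z^{\mathsf T}\Sigma^{-1}z:\ z_m\ge\sqrt{w_m}\ \text{ for all }m\},$$
and let
$$\mathcal R\triangleq\{\beta\in[0,1]^M:\ I(1-\beta_1,\dots,1-\beta_M)\le1\}.\tag{4}$$
The function $I$ is nondecreasing, and $I(cw)=cI(w)$ for $c\ge0$. The Cauchy–Schwarz inequality gives $z_m^2\le z^{\mathsf T}\Sigma^{-1}z$, so $I(w)\ge\max_mw_m$.

Our main result, proved in Section 4.1, is that $\mathcal R$ describes the feasible budgets.

**Theorem 1 (Upper and lower bounds on the message lengths).** *There is a constant $C$ such that the following hold whenever $n=vD\ge C$ and $1\le G\le n$.*

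*(a) Suppose that $v\le1/(C\log D)$. For every $\beta\in\mathcal R$, the scheme of Section 3 with suitable list sizes has success probability at least $1-1/\log D$, and*
$$k_m\le G\,(n/G)^{\beta_m}(\log D)^{C}\quad\text{for all }m.$$

*(b) For every $v\le1/4$ and every scheme with success probability at least $1/\log n$, there is $\beta\in\mathcal R$ such that*
$$k_m\ge G\,(n/G)^{\beta_m}(\log n)^{-C}\quad\text{for all }m.$$

Two special cases have closed forms.

**Corollary 1 (Equal SNRs).** *In the setting of Theorem 1(a), let all sensors have the same SNR. Let $k^*$ be the smallest common budget that permits success probability $1/2$. Then*
$$(\log n)^{-C}\le\frac{k^*}{G\,(n/G)^{\beta^*}}\le(\log D)^C,\qquad \beta^*\triangleq\frac{1-1/M}{1+\mathrm{SNR}}.$$
*The lower bound holds for all $v\le 1/4$.*

**Corollary 2 (Two sensors).** *For $M=2$ and $\rho=a_1a_2$,*
$$\mathcal R=\left\{\beta\in[0,1]^2:\ \arcsin\sqrt{\beta_1}+\arcsin\sqrt{\beta_2}\ \ge\ \arccos\rho\right\}.$$

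**Proof of Corollary 1.** Put $\rho=a_1^2$, so that $1-\rho=1/(1+\mathrm{SNR})$. If $z_m\ge\sqrt c$ for all $m$, then
$$z^{\mathsf T}\Sigma^{-1}z\ge\frac{(\mathbf 1^{\mathsf T}z)^2}{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}\ge\frac{cM}{1+(M-1)\rho},$$
with equality at $z=\sqrt c\,\mathbf 1$. Since $I$ is nondecreasing, the minimum of $\max_m\beta_m$ over $\mathcal R$ is $1-(1+(M-1)\rho)/M=\beta^*$. ∎

**Proof of Corollary 2.** Let $e_1,e_2$ be unit vectors in the plane at angle $\arccos\rho$. The ellipse $z^{\mathsf T}\Sigma^{-1}z\le1$ is the image of the unit disk under $y\mapsto(\langle y,e_1\rangle,\langle y,e_2\rangle)$. The condition $z_m\ge\sqrt{1-\beta_m}$ cuts from the disk a cap of angular radius $\arcsin\sqrt{\beta_m}$ around $e_m$. The two caps meet exactly when their radii sum to at least $\arccos\rho$. ∎

The symmetric boundary point in Corollary 2 is $\beta_1=\beta_2=(1-\rho)/2$. The corner $(0,1-\rho^2)$ is the one closest to [2]. There, for a single fix, sensor 1 keeps a polylogarithmic message, and sensor 2 pays about $n^{1-\rho^2}$ bits.

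The polynomial cost requires both drift and separate encoding, as the next result shows.

**Proposition 1 (Two logarithmic cases).** *For large $D$ and $G=1$, success probability $1-1/D$ is attainable with $O(\log D)$ bits per sensor in each of the following cases:*

*(i) $v=0$;*

*(ii) $n\ge C$, $v\le1/(C\log D)$, and the other sensors hear $\mu_1$ before encoding.*

For $M=2$, case (ii) covers the architecture of [2]. As an example of the gap, take equal SNRs and $v=D^{-1/2}$. One overheard message then reduces the cost from $D^{\beta^*/2+o(1)}$ bits to $O(\log D)$ bits.

### 4.1. Proof of Theorem 1

We use four lemmas, the first for part (a) and the others for part (b).

For windows that start at $t$ at sensor $l$ and at $t'$ at sensor $m\neq l$, define their *overlap*
$$\omega_{lm}(t,t')\triangleq\frac1\Lambda\int_{\mathcal O}\sqrt{T_l'T_m'}\,du,\qquad \mathcal O\triangleq T_l^{-1}([t,t+\Lambda])\cap T_m^{-1}([t',t'+\Lambda]).$$
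The overlap is at most 1 by Cauchy–Schwarz. By (1), the two levels have correlation $a_la_m\omega_{lm}(t,t')$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $D$ be large and $K=\lceil C_0\lambda\rceil$. Let $F$ be any integer with $K\le F\le D^2$ and $vF\le\eta$, and put $\Lambda=\eta F$. Then there is a $K$-element set $\mathcal F\subseteq\{1,\dots,F\}$ such that, for any trajectories and any fixed set $\mathcal T$ of at most $D^2$ start times, the following hold with probability at least $1-1/D$, simultaneously for all $m\ge2$ and $t,t'\in\mathcal T$:*

*(i) if $(t',\tau)$ matches $t$ at sensor $m$, then $|t'+\tau-T_m(T_1^{-1}(t))|\le1$;*

*(ii) if $\omega_{1m}(t,t')\ge0.9$, then $(t',\tau)$ matches $t$ at sensor $m$ for some $\tau$.*

The next lemma says that a little noise makes any $k$-bit message sensitive to only $O(k)$ disjoint pieces of the signal. Its gradient step is a known bound on the Fisher information of a quantized Gaussian observation [17].

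**Lemma 2.** *Let $x,z$ be independent standard white noises, and let $0<\varepsilon<1$. Let a $k$-bit message be a measurable function of $\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,z$, and let $q_\mu(x)$ be the probability that it equals $\mu$ given $x$. For an interval $B$, define*
$$\mathrm{Inf}(B)\triangleq\sum_\mu\mathbb E\,\mathrm{Var}\Big(\sqrt{q_\mu(x)}\ \Big|\ x\text{ outside }B\Big).$$
*Then $\sum_i\mathrm{Inf}(B_i)\le k/\varepsilon$ for any intervals $B_i$ with disjoint interiors.*

For $\theta\in[0,\infty)^M$, write $\Theta=\mathrm{diag}(\theta)$. Call $\theta$ *admissible* for a correlation matrix $\Gamma$ if all eigenvalues of $\Theta^{1/2}\Gamma\Theta^{1/2}$ are at most 1. This forces $\theta_m\le1$ for all $m$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_M$ be jointly Gaussian white noises with $\mathbb E[\xi_l(f)\xi_m(g)]=\Gamma_{lm}\langle f,g\rangle$, and let $\theta$ be admissible for $\Gamma$. Then, for measurable $h_m$ with values in $[0,1]$,*
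$$\mathbb E\prod_mh_m(\xi_m)\le\prod_{m:\,\theta_m>0}\big(\mathbb E\,h_m(\xi_m)\big)^{\theta_m}.$$

**Lemma 4.** *For every nonzero $w\in[0,\infty)^M$, there is $\theta$ admissible for $\Sigma$ such that $\sum_m\theta_m\ge1$, $\sum_m\theta_mw_m=I(w)$, and $\theta_m=0$ whenever $w_m=0$.*

*Proof of Lemma 1:* We first choose the frequencies. Put
$$\kappa(y)=\frac1K\sum_{f\in\mathcal F}\cos\frac{\pi fy}{2\Lambda},$$
and let $\kappa_0$ be the same average over all of $\{1,\dots,F\}$. Summing the geometric series gives
$$|\kappa_0(y)|\le\frac{2\Lambda}{F|y|}=\frac{2\eta}{|y|}\qquad\text{for }0<|y|\le2\Lambda.$$
Both functions are $\pi/(2\eta)$-Lipschitz. Hence $|\kappa-\kappa_0|\le\eta$ holds on $[-2\Lambda,2\Lambda]$ once $|\kappa-\kappa_0|\le\eta/2$ holds on a suitable grid of $O(F)$ points.

For a uniformly random $K$-element set $\mathcal F$, Hoeffding's inequality for sampling without replacement [18] bounds the failure probability at each grid point by $2e^{-K\eta^2/8}$. So, for $C_0$ large, some $\mathcal F$ satisfies
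$$|\kappa(y)|\le5\eta\quad\text{for }\tfrac12\le|y|\le2\Lambda,\qquad\quad \kappa(y)\ge1-\frac{\pi|y|}{2\eta}\quad\text{for all }y.\tag{5}$$

Next, let $\bar S$ be the mean of the score (3) computed without quantization. By (1),
$$\bar S=\frac{a_1a_m}{\Lambda}\int_{\mathcal O}\sqrt{T_1'T_m'}\;\kappa(\tau-\delta(u))\,du,\qquad \delta(u)\triangleq(T_m(u)-t')-(T_1(u)-t).\tag{6}$$

The sines and cosines that define a signature are orthogonal on $[0,4\Lambda]$. Restricting them to $[0,\Lambda]$ can only decrease their Gram matrix. A signature, viewed in $\mathbb R^{2K}$, therefore has a covariance matrix of norm at most 2. Its expected squared norm is $K$.

Thus both its squared norm and $K$ times an unquantized score are quadratic forms of bounded operator norm in at most $4K$ independent standard Gaussians. By the Hanson–Wright inequality [19], each deviates from its mean by more than $\eta K$ with probability at most $2e^{-c\eta^2K}$, for an absolute constant $c>0$.

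There are $O(D^6)$ such forms. For $C_0$ large, none deviates by this much with probability at least $1-1/D$. On this event, every signature has norm at most $2\sqrt K$ and quantization error at most $\eta\sqrt K$. Quantization then changes each score by at most $4\eta$, so
$$|S_m(t,t',\tau)-\bar S|\le5\eta\quad\text{for all }m,t,t',\tau.$$

Let $u_0=T_1^{-1}(t)$. The function $\delta$ is $2v$-Lipschitz, and $\mathcal O\subseteq[u_0,u_0+4\Lambda/3]$. Since $v\Lambda\le\eta^2$, the function $\delta$ varies by at most $3\eta^2$ on that interval. Also, $|\delta|\le\Lambda$ on $\mathcal O$.

For (i), a match gives $\bar S\ge25\eta-5\eta>5\eta$. By (5) and (6), some $u\in\mathcal O$ has $|\tau-\delta(u)|<1/2$. Hence $|\tau-\delta(u_0)|\le1$, and $\delta(u_0)=T_m(u_0)-t'$.

For (ii), choose $\tau$ within $\eta^2$ of a value of $\delta$ on $\mathcal O$. Then $|\tau-\delta|\le4\eta^2$ on $\mathcal O$, so $\kappa(\tau-\delta)\ge1-2\pi\eta\ge0.87$ there. The score is at least $0.9\cdot0.87\,\rho_*-5\eta>\rho_*/2$. ∎

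*Proof of Lemma 2:* Choose an orthonormal basis of $L^2(\mathbb R)$ in which each element is supported either in a single $B_i$ or outside their union. The coordinates of $x$ and $z$ in this basis are independent standard Gaussians.

Suppose first that the message depends on finitely many coordinates. Each $q_\mu$ is then either identically zero, or smooth and positive. In the latter case,
$$\nabla q_\mu=\sqrt{(1-\varepsilon)/\varepsilon}\;q_\mu\,e_\mu,\qquad e_\mu\triangleq\mathbb E[z\mid x,\mu].$$
By Jensen's inequality,
$$q_\mu\exp\|e_\mu\|^2\le q_\mu\,\mathbb E[\exp\langle e_\mu,z\rangle\mid x,\mu]\le\exp(\|e_\mu\|^2/2).$$
Hence $\|e_\mu\|^2\le2\log(1/q_\mu)$, and
$$\sum_\mu\|\nabla\sqrt{q_\mu}\|^2\le\frac1{2\varepsilon}\sum_\mu q_\mu\log\frac1{q_\mu}\le\frac k\varepsilon .$$
The Gaussian Poincaré inequality bounds $\mathrm{Inf}(B_i)$ by the expected contribution of the coordinates in $B_i$ to the left side. Summing over $i$ proves the claim in this case.

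A general message is a limit in probability of $k$-bit messages that depend on finitely many coordinates. Along such a sequence $q_\mu$ converges in $L^1$, so $\sqrt{q_\mu}$ converges in $L^2$ and each $\mathrm{Inf}(B_i)$ converges. Fatou's lemma completes the proof. ∎

*Proof of Lemma 3:* Since $h_m\le1$, we may drop the factors with $\theta_m=0$. Admissibility then reads $\Gamma\preceq\Theta^{-1}$.

Consider jointly Gaussian standard vectors in $\mathbb R^r$ whose cross-covariances are $\Gamma_{lm}$ times the identity. Under the condition $\Gamma\preceq\Theta^{-1}$, the Gaussian Hölder inequality of Chen, Dafnis and Paouris [20, Theorem 1] states that
$$\mathbb E\prod_mh_m\le\prod_m\big(\mathbb E\,h_m^{1/\theta_m}\big)^{\theta_m}$$
for all nonnegative measurable $h_m$. For two vectors, this is Gaussian hypercontractivity.

In our case $h_m^{1/\theta_m}\le h_m$. To pass to white noises, condition each $h_m$ on the first $r$ coordinates of $\xi_m$ in a common basis, and let $r\to\infty$ by bounded martingale convergence. ∎

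*Proof of Lemma 4:* Let $z$ attain $I(w)$, and put $y=\Sigma^{-1}z$. The optimality conditions give $y\ge0$, and $y_m=0$ unless $z_m=\sqrt{w_m}$. Since $y\ne0$ and $\Sigma$ has positive entries, $z=\Sigma y$ has positive entries.

Set $\theta_m=y_m/z_m$. Then $\theta_m>0$ implies $w_m=z_m^2>0$, and $\sum_m\theta_mw_m=y^{\mathsf T}z=I(w)$.

The nonnegative matrix $\Sigma\Theta$ has the positive eigenvector $z$ with eigenvalue 1, so its spectral radius is 1. The positive semidefinite matrix $\Theta^{1/2}\Sigma\Theta^{1/2}$ has the same eigenvalues. Hence $\theta$ is admissible, and the trace $\sum_m\theta_m$ of that matrix is at least 1. ∎

*Proof of Theorem 1(a):* Take
$$\ell_m=\big\lceil G(n/G)^{\beta_m}\lambda^{M+5}\big\rceil .$$
For $C$ large, the messages have the stated lengths, $v\le1/\lambda$, and the parameters of Section 3 satisfy the hypotheses of Lemma 1. On the event of that lemma, every candidate fix is correct, with $u=T_1^{-1}(t)$. It remains to show that there are enough separated candidates.

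For $r=0,\dots,\lfloor n\rfloor$, let $u_r=2r/v$. Let $t_{m,r}\in\mathcal T$ be $T_m(u_r)\in[0,3D]$ rounded down to the grid. The times $t_{1,r}$ are at least $1/v$ apart.

The endpoints of $T_m^{-1}([t_{m,r},t_{m,r}+\Lambda])$ are within $O(\Lambda/\lambda)$ of $u_r$ and $u_r+\Lambda$. Therefore
$$\omega_{lm}(t_{l,r},t_{m,r})=1-O(1/\lambda).\tag{7}$$
By Lemma 1(ii), it suffices to find $G$ values of $r$ for which every sensor $m$ lists $t_{m,r}$.

If $G\lambda^{M+2}\ge n$, then $\ell_m\ge|\mathcal T|$ and all windows are listed. Otherwise, define $h\in(0,\sqrt{2\lambda}]$ by
$$e^{-h^2/2}=G\lambda^{M+2}/n.$$
Since $\beta\in\mathcal R$, there is $z$ with $z_m\ge\sqrt{1-\beta_m}$ for all $m$ and $z^{\mathsf T}\Sigma^{-1}z\le1$.

The expected number of windows of sensor $m$ with level at least $hz_m$ is at most
$$|\mathcal T|\,e^{-(1-\beta_m)h^2/2}=O\big(G(n/G)^{\beta_m}\lambda^{M+3}\big).$$
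By Markov's inequality, all such windows are listed, at all sensors, with probability $1-O(\lambda^{-2})$.

The vectors $V_r=(X_m(t_{m,r},0))_{m\le M}$ are independent, because they involve disjoint pieces of the source and of the noises. By (7), each is centered Gaussian with covariance $\Sigma+O(1/\lambda)$.

Since $h^2\le2\lambda$, the density of $V_r$ is at least a constant times $e^{-h^2/2}$ on the cube $hz+[0,1/(1+h)]^M$. Thus, for a constant $c>0$,
$$\mathbb P(V_r\ge hz\text{ coordinatewise})\ge c\,\lambda^{-M/2}e^{-h^2/2}\ge G\lambda^2/n .$$
By the Chernoff bound, this event occurs for at least $G$ values of $r$, except with probability $e^{-\lambda^2/8}$.

The total failure probability is at most $1/D+O(\lambda^{-2})+e^{-\lambda^2/8}$, which is below $1/\lambda$ for $C$ large. ∎

*Proof of Theorem 1(b):* We draw trajectories with many independent local parameters. A correct fix will essentially require every sensor to resolve its own parameter at the same emission time. Lemma 2 limits how many parameters one sensor resolves, and Lemma 3 limits how often the sensors coincide.

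**Step 1: Random trajectories.** Set
$$Q=\lceil8M\log n\rceil,\qquad L=40Q/v,\qquad n'=\lfloor D/L\rfloor=\lfloor n/(40Q)\rfloor,\qquad \varepsilon=1/\log n.$$
Let $\varphi(y)=\cos^2(\pi y/2)$ for $|y|\le1$, and $\varphi(y)=0$ otherwise. The integer translates of $\varphi$ sum to 1. Define
$$d_m(u)=o_mL+\sum_{j\in\mathbb Z}b_{m,j}\,\varphi(u/L-j).\tag{8}$$
Here the offsets $o_m$ are uniform on $\{0,\dots,n'-1\}$, the knot values $b_{m,j}$ are uniform on $\{0,24,\dots,24(Q-1)\}$, and all of them are independent.

The sum in (8) lies in $[0,24(Q-1)]$, and $24Q\le L/6$. Its slope is at most $12\pi Q/L\le v$. So these trajectories are allowed, and the success probability averaged over (8) is at least $1/\log n$. By fixing its randomness, we may assume that the scheme is deterministic.

**Step 2: Splitting off a little noise.** For large $n$ we have $a_m^2<1-\varepsilon$. We can therefore realize the observations as
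$$x_m=\sqrt{1-\varepsilon}\,\tilde x_m+\sqrt\varepsilon\,z'_m.$$
Here the $\tilde x_m$ follow (1) with gains $a_m/\sqrt{1-\varepsilon}$, and the $z'_m$ are further independent white noises. Let $q_{m,\mu}$ and $\mathrm{Inf}_m$ be the quantities of Lemma 2 for the encoder of sensor $m$.

Define the aligned signals $\xi_m(g)=\tilde x_m(U_m^{-1}g)$. Whatever the trajectories, these are white noises with the correlation matrix $\Gamma$ determined by
$$\Sigma=(1-\varepsilon)\Gamma+\varepsilon\,\mathrm{Id}.$$
Hence $\xi=(\xi_1,\dots,\xi_M)$ is independent of the trajectories. Given $\xi$ and the trajectories, the messages are independent, and $\mu_m$ equals $\mu$ with probability $q_{m,\mu}(\xi_m\circ U_m)$.

Fix $m$ and $j$. Let $x^b$ denote $\xi_m\circ U_m$ with $b_{m,j}$ replaced by $b$. Let $\mathcal G_{m,j}$ be the $\sigma$-field generated by $\xi$, all messages, all offsets, and all knot values except $b_{m,j}$. By Bayes' rule, the conditional law of $b_{m,j}$ given $\mathcal G_{m,j}$ is
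$$\pi_{m,j}(b)=\frac{q_{m,\mu_m}(x^b)}{\sum_{b'}q_{m,\mu_m}(x^{b'})}.$$
We say that sensor $m$ *resolves* knot $j$ on the event
$$H_{m,j}\triangleq\{\pi_{m,j}(b_{m,j})>4/Q\}.$$
Although $\mathcal G_{m,j}$ contains the data of all sensors, this event depends only on $(\xi_m,d_m,z'_m)$.

**Step 3: A sensor resolves few knots.** Condition on $o_m$ and on the knot values other than $b_{m,j}$. Each $x^b$ is then standard white noise.

Changing $b_{m,j}$ changes $T_m$ only on $[(j-1)L,(j+1)L]$. For every value of $b_{m,j}$, the image of this interval lies in $B_{j+o_m}$, where
$$B_i\triangleq[(i-1)L,(i+2)L].$$
Thus all the $x^b$ agree outside $B_{j+o_m}$.

Write $r_{\mu,b}=\sqrt{q_{m,\mu}(x^b)}$, and let $\bar r_\mu$ be its average over $b$. Suppose that $r_{\mu,b}^2>\frac4Q\sum_{b'}r_{\mu,b'}^2$. Then $r_{\mu,b}>2\bar r_\mu$, and so $r_{\mu,b}^2\le4(r_{\mu,b}-\bar r_\mu)^2$. The conditional probability of $H_{m,j}$ is therefore at most
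$$\frac4Q\sum_{\mu,b}\mathbb E(r_{\mu,b}-\bar r_\mu)^2\le\frac4Q\sum_{\mu,b}\mathbb E(r_{\mu,b}-c_\mu)^2,$$
for any random variables $c_\mu$ that do not depend on $b$.

Take $c_\mu$ to be the conditional mean of $r_{\mu,b}$ given $x^b$ outside $B_{j+o_m}$, which is the same for every $b$. This yields
$$\mathbb P(H_{m,j}\mid o_m)\le4\,\mathrm{Inf}_m(B_{j+o_m}).$$

The intervals $B_i$ split into three families, each with disjoint interiors. Lemma 2 thus gives $\sum_i\mathrm{Inf}_m(B_i)\le3k_m/\varepsilon$. Put $p_{m,j}=\mathbb P(H_{m,j})$ and $P_m=12k_m/(\varepsilon n')$. Averaging over $o_m$, we obtain
$$p_{m,j}\le P_m\quad\text{for all }j,\qquad\quad\sum_jp_{m,j}\le n'P_m.\tag{9}$$

**Step 4: The sensors rarely resolve the same knot.** Let $\theta$ be admissible for $\Sigma$, with $\sum_m\theta_m\ge1$. Put
$$\theta'=\gamma\theta,\qquad \gamma=\max\Big\{1-\varepsilon,\ \frac1{\sum_m\theta_m}\Big\}\in[1-\varepsilon,1].$$
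Then $\sigma\triangleq\sum_m\theta'_m\ge1$, and $\theta'$ is admissible for $\Gamma$. Indeed, if $\gamma=1-\varepsilon$, this follows from $(1-\varepsilon)\Gamma\preceq\Sigma$. Otherwise, the relevant positive semidefinite matrix has trace 1.

Given $\xi$, the events $H_{1,j},\dots,H_{M,j}$ are independent, and the conditional probability of $H_{m,j}$ depends only on $\xi_m$. By Lemma 3, the first bound in (9), and the weighted arithmetic-geometric mean inequality,
$$\mathbb P\Big(\bigcap_mH_{m,j}\Big)\le\prod_mP_m^{\theta'_m}\cdot\prod_m\Big(\frac{p_{m,j}}{P_m}\Big)^{\theta'_m/\sigma}\le\prod_mP_m^{\theta'_m}\cdot\sum_m\frac{\theta'_m}{\sigma}\,\frac{p_{m,j}}{P_m}.$$
Summing over $j$ and using the second bound in (9),
$$\mathbb E\,\#\{j:\text{ all sensors resolve }j\}\le n'\prod_mP_m^{\theta'_m}.\tag{10}$$

**Step 5: A fix at an unresolved knot is rarely correct.** To each output fix $(t_1,\dots,t_M)$, attach the integer $J$ nearest to $t_1/L-o_1$. This is a function of the messages and $o_1$. Since the first coordinates are $1/v$ apart, at most $41Q$ fixes share a value of $J$.

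If the fix is correct with emission time $u$, then $|t_1-o_1L-u|\le24Q\le L/6$. Hence $|u/L-J|\le2/3$, which gives $\varphi(u/L-J)\ge1/4$.

We claim that, with the fix and all other parameters held constant, at most one value of $b_{m,J}$ makes the fix correct. Suppose that $b$ and $\tilde b$ both do, with arrival maps $T_m,\tilde T_m$ and emission times $u,\tilde u$. Any other sensor has the same arrival map in both cases, so (2) gives $|u-\tilde u|\le2/(1-v)$. Therefore
$$\frac{|b-\tilde b|}4\le|T_m(u)-\tilde T_m(u)|\le2+(1+v)|u-\tilde u|\le\frac{16}3 .$$
Thus $|b-\tilde b|<24$, which means $b=\tilde b$.

The fix and the event $\{J=j\}$ are $\mathcal G_{m,j}$-measurable. By the claim and the definition of $H_{m,j}$,
$$\mathbb P\big(J=j,\ \text{the fix is correct},\ H_{m,j}^c\big)\le\frac4Q\,\mathbb P(J=j).$$
Sum this over $j$, $m$ and the $G$ fixes, and combine it with (10). The result bounds the expected number of correct fixes, and hence
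$$G\cdot\mathbb P(\text{success})\le\frac{4MG}Q+41Q\,n'\prod_mP_m^{\theta'_m}.\tag{11}$$

**Step 6: Conclusion.** We have
$$\frac{4M}Q\le\frac1{2\log n},\qquad 41Qn'\le2n,\qquad P_m=O\Big(\frac{k_m\log^2n}n\Big).$$
With $\mathbb P(\text{success})\ge1/\log n$, inequality (11) gives
$$\gamma\sum_m\theta_m\log\frac n{k_m}\le\log\frac nG+O(\log\log n).$$
The sum on the left is at most $M\log n$, and $0\le1-\gamma\le1/\log n$. Removing $\gamma$ therefore costs at most $M$. So there is a constant $C_1$ such that
$$\sum_m\theta_m\log\frac n{k_m}\le\log\frac nG+C_1\log\log n\tag{12}$$
for every $\theta$ admissible for $\Sigma$ with $\sum_m\theta_m\ge1$.

Define $w_m=\max\{0,\ \log(n/k_m)-C_1\log\log n\}$, so that
$$k_m\ge ne^{-w_m}(\log n)^{-C_1}.$$
If $w=0$, take $\beta=(1,\dots,1)\in\mathcal R$.

Otherwise, apply (12) with the $\theta$ of Lemma 4 to obtain
$$0<\max_mw_m\le I(w)=\sum_m\theta_mw_m\le\log(n/G).$$
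Set $\beta_m=1-w_m/\log(n/G)$. Then $\beta\in\mathcal R$ by the homogeneity of $I$, and $ne^{-w_m}=G(n/G)^{\beta_m}$. ∎

The trajectories (8) are continuously differentiable and satisfy $|d_m''|\le v^2$ almost everywhere. Consequently, if the trajectories are also required to satisfy $|d_m''|\le A$, part (b) remains true for $G=1$ with $n=D\min\{v,\sqrt A\}$.

### 4.2. Proof of Proposition 1

For (i), apply Lemma 1 with $F=\lceil10D/\eta\rceil$ and $\mathcal T=\{0\}$. Each sensor sends its single signature. Since $\Lambda\ge10D$, all overlaps are at least $0.9$. The center therefore finds a match for every sensor, and the resulting fix is correct.

For (ii), use the parameters of Section 3. Sensor 1 sends the signature at a predetermined $t\in\mathcal T\cap[D,2D]$. For every other sensor, $T_m(T_1^{-1}(t))$ lies in $[0,3D]$. Rounding it down to the grid gives a window with overlap $1-O(1/\lambda)$, as in (7).

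By Lemma 1(ii), sensor $m$ finds a match $(t',\tau)$ among its own windows, and it sends this pair with $O(\log D)$ bits. By Lemma 1(i), the resulting fix is correct. ∎

## 5. Concluding Remarks

For white Gaussian signals and slowly drifting delays, we have determined, up to polylogarithmic factors, how many bits separately encoding sensors must send to a fusion center. The cost is a power of the number of coherence times in the delay spread, and reporting extrema attains the optimal exponents. Letting the sensors overhear one short message removes the polynomial cost of a fix altogether.

Several questions remain. We have not optimized the polylogarithmic factors, which matter at practical sizes. The converse holds for all $v\le1/4$, but the matching scheme needs $v\log D$ to be small. Colored sources, and trajectories tied together by a known sensor geometry, are outside the model and may have different exponents.
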